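# A Short Proof of Optimality Conditions for Robust Two-stage Convex Quadratic Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the linear matrix inequality optimality theorem of Chuong, Yu, Liu, Eberhard and Li. The theorem concerns robust two-stage convex quadratic multiobjective problems with affine decision rules and affine uncertainty over a nonempty compact spectrahedron. It is proved at full strength, with the Slater condition assumed for necessity only. All multipliers are obtained at once by maximizing a concave quadratic function over a compact set, and the main matrix inequality follows from an explicit factorization. No separation, alternative, minimax or duality theorem is invoked. When the spectrahedron is strictly feasible, the same argument also proves the accompanying theorem on semidefinite programming relaxations.

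**Keywords** Multiobjective optimization · Two-stage program · Linear matrix inequality · Optimality condition · Elementary proof

**Mathematics Subject Classification** 90C22 · 90C29 · 90C46

## 1 Introduction

*Robust optimization* seeks decisions that remain feasible for all data in a prescribed set. In its *adjustable* form [2], a *here-and-now* decision is fixed in advance, while a *wait-and-see* decision may respond to the data. We consider the multiobjective model of this kind studied in [5].

The *uncertainty set* is a nonempty compact spectrahedron

$$V:=\Big\{v\in\mathbb R^r \;\Big|\; A(v):=A+\sum_{l=1}^r v_lA_l\succeq0\Big\},$$

where $A,A_1,\dots,A_r$ are symmetric matrices of the same size. For $x\in\mathbb R^q$, $i=1,\dots,m$ and $j=1,\dots,n$, let

$$\begin{aligned}
f_i(x,v)&:=x^\top Q_1^ix+(\xi_1^i)^\top x+\beta_1^i+\sum_{l=1}^r v_l\big((\xi_{1,l}^i)^\top x+\beta_{1,l}^i\big),\\
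g_j(x,v)&:=x^\top Q_2^jx+(\xi_2^j)^\top x+\beta_2^j+\sum_{l=1}^r v_l\big((\xi_{2,l}^j)^\top x+\beta_{2,l}^j\big),
\end{aligned}$$

where the matrices $Q_1^i,Q_2^j\succeq0$, the vectors $\xi$ and the scalars $\beta$ are given. The second-stage decision is an affine rule $v\mapsto y^0+Yv$ with $y^0\in\mathbb R^p$ and $Y\in\mathbb R^{p\times r}$. Given $\theta_1^i,\theta_2^j\in\mathbb R^p$, we write $u:=(x,y^0,Y)$ and

$$F_i(u,v):=f_i(x,v)+(\theta_1^i)^\top(y^0+Yv),\qquad G_j(u,v):=g_j(x,v)+(\theta_2^j)^\top(y^0+Yv).$$

With $\mathcal F_i(u):=\max_{v\in V}F_i(u,v)$, the *robust two-stage* multiobjective problem is

$$\min_u\big\{\big(\mathcal F_1(u),\dots,\mathcal F_m(u)\big)\;\big|\;G_j(u,v)\le0,\ j=1,\dots,n,\ \forall v\in V\big\}.\tag{RT}$$

Its feasible set is denoted by $\mathcal C$.

**Definition 1.1** (*Weak/Efficient Solutions*) Let $\overline u\in\mathcal C$.

(i) $\overline u$ is a *weak efficient solution* of (RT) if no $u\in\mathcal C$ satisfies $\mathcal F_i(u)<\mathcal F_i(\overline u)$ for all $i$.

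(ii) $\overline u$ is an *efficient solution* of (RT) if no $u\in\mathcal C$ satisfies $\mathcal F_i(u)\le\mathcal F_i(\overline u)$ for all $i$, with strict inequality for some $i$.

Following work on the linear case [3] and the single-stage quadratic case [4], Chuong, Yu, Liu, Eberhard and Li [5, Theorem 2.1] expressed optimality for (RT) by linear matrix inequalities (LMIs). Their proof of necessity has three stages, each resting on an outside result. The convex alternative theorem [14, Theorem 21.1] supplies weights, the minimax theorem [15] supplies scenarios, and a lemma on nonnegative quadratic functions [1, p. 163] supplies the main LMI. Jiang, Hong and Yang [8] recently treated properly efficient solutions for convex polynomial data. After a scalarization step, they also pass through the alternative and minimax theorems. One could instead appeal to conic duality or to the subdifferential formula for a maximum, but the work would then lie in the proofs of those theorems.

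The first aim of this paper is to prove [5, Theorem 2.1] without any of these tools. We maximize one explicit concave quadratic function of the multipliers and test weak efficiency at a single point, one gradient step away from the given solution. This forces the Lagrangian to equal $(x-\overline x)^\top\mathcal M_1(x-\overline x)$ with $\mathcal M_1\succeq0$, and the optimality conditions are read off from its coefficients. The only existence theorem needed is that a continuous function attains its maximum on a nonempty compact set. There is no analysis of active scenarios and no approximating sequence. The second aim is to show that, when $A(\widehat v)\succ0$ for some $\widehat v$, the same argument replaces semidefinite programming (SDP) duality in the relaxation theorem [5, Theorem 3.1].

The ideas used here have the following sources. The conclusion of Lemma 2.1 is a condition of Fritz John type [9], and its first-order step is the one familiar from projection onto a convex set. The function maximized in its proof is the dual objective of the direction-finding subproblem of Pshenichnyi and of Pironneau and Polak [11–13]. Multiobjective versions of that subproblem appear in [6] and, for finite uncertainty sets, in [10]. The dual form is usually derived by duality or subdifferential calculus, which we avoid by starting from it. Passing from a zero value and a zero gradient to a sum of squares is the quadratic case of an observation of Helton and Nie [7], also used in [8]. The equivalence (7), the use of the Slater condition, the sufficiency argument and the comparison of feasible points in Sect. 3 are those of [5] in condensed form. Our contribution is the direct proof of necessity and the reuse of its lemma for the relaxation.

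The paper is organized as follows. Section 2 proves the optimality theorem and its second-order cone form. Section 3 treats the SDP relaxation, and Sect. 4 concludes.

## 2 Optimality via One Gradient Step

In this section, we prove the necessary and sufficient optimality conditions for (RT).

We use the Euclidean norm $\|\cdot\|$, regard $u=(x,y^0,Y)$ as a vector in $\mathbb R^{q+p+pr}$, and denote the columns of $Y$ by $Y_1,\dots,Y_r$. The identity matrix of order $q$ is $I_q$. Polynomials of degree at most two are identified with their coefficient vectors, so a set of them may be called compact or convex. Unless stated otherwise, $i$ runs over $1,\dots,m$, $j$ over $1,\dots,n$, and $s,l$ over $1,\dots,r$.

**Lemma 2.1** *Let $\mathcal P$ be a compact convex set of polynomials of degree at most two on $\mathbb R^N$, and let $\overline u\in\mathbb R^N$. Assume that*

(a) *$\varphi(\overline u)\le0$ for every $\varphi\in\mathcal P$;*

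(b) *for every $u\in\mathbb R^N$ there is $\varphi\in\mathcal P$ with $\varphi(u)\ge0$.*

*Then some $\psi\in\mathcal P$ satisfies $\psi(\overline u)=0$ and $\nabla\psi(\overline u)=0$.*

**Proof** The Hessians of the members of $\mathcal P$ are bounded, so there is $\sigma>0$ such that

$$\varphi(\overline u+d)\le\varphi(\overline u)+\nabla\varphi(\overline u)^\top d+\frac{1}{2\sigma}\|d\|^2\quad\text{for all }\varphi\in\mathcal P,\ d\in\mathbb R^N.\tag{1}$$

Let $\psi$ maximize $J(\varphi):=\varphi(\overline u)-\frac\sigma2\|\nabla\varphi(\overline u)\|^2$ over $\mathcal P$, and put $\eta:=\nabla\psi(\overline u)$. Since $\mathcal P$ is convex, the derivative of $J$ at $\psi$ in the direction $\varphi-\psi$ is nonpositive for each $\varphi\in\mathcal P$. That is,

$$\varphi(\overline u)-\sigma\nabla\varphi(\overline u)^\top\eta\le\psi(\overline u)-\sigma\|\eta\|^2.$$

Taking $d=-\sigma\eta$ in (1), we obtain

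$$\varphi(\overline u-\sigma\eta)\le\psi(\overline u)-\frac\sigma2\|\eta\|^2\quad\text{for all }\varphi\in\mathcal P.\tag{2}$$

The left side is nonnegative for some $\varphi$ by (b), while $\psi(\overline u)\le0$ by (a). Hence $\psi(\overline u)=0$ and $\eta=0$. □

The following theorem is [5, Theorem 2.1].

**Theorem 2.1** (Linear matrix inequality optimality) *Let $\overline u=(\overline x,\overline y^0,\overline Y)\in\mathcal C$. For real multipliers $\mu=(\alpha_i,\alpha_i^s,\lambda_j,\lambda_j^s)_{i,j,s}$, write $\alpha:=(\alpha_1,\dots,\alpha_m)$, $\lambda:=(\lambda_1,\dots,\lambda_n)$ and*

$$\begin{aligned}
\mathcal M_1&:=\sum_i\alpha_iQ_1^i+\sum_j\lambda_jQ_2^j,\\
\mathcal M_2&:=\sum_i\Big(\alpha_i\xi_1^i+\sum_s\alpha_i^s\xi_{1,s}^i\Big)+\sum_j\Big(\lambda_j\xi_2^j+\sum_s\lambda_j^s\xi_{2,s}^j\Big),\\
\mathcal M_3&:=\sum_i\Big(\alpha_i\beta_1^i+\sum_s\alpha_i^s\beta_{1,s}^i\Big)+\sum_j\Big(\lambda_j\beta_2^j+\sum_s\lambda_j^s\beta_{2,s}^j\Big)-\sum_i\alpha_i\mathcal F_i(\overline u).
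\end{aligned}$$

*Consider the conditions*

$$c_0:=\sum_i\alpha_i\theta_1^i+\sum_j\lambda_j\theta_2^j=0,\qquad c_s:=\sum_i\alpha_i^s\theta_1^i+\sum_j\lambda_j^s\theta_2^j=0\quad\text{for all }s,\tag{3}$$

$$\alpha_iA+\sum_s\alpha_i^sA_s\succeq0\quad\text{for all }i,\qquad\lambda_jA+\sum_s\lambda_j^sA_s\succeq0\quad\text{for all }j,\tag{4}$$

$$\mathcal M:=\begin{pmatrix}\mathcal M_1&\frac12\mathcal M_2\\ \frac12\mathcal M_2^\top&\mathcal M_3\end{pmatrix}\succeq0.\tag{5}$$

(i) **(Necessary optimality)** *Assume the Slater condition: there is $\widehat u$ such that*

$$G_j(\widehat u,v)<0\quad\text{for all }v\in V\text{ and all }j.\tag{6}$$

*If $\overline u$ is a weak efficient solution of* (RT)*, then* (3)–(5) *hold for some $\mu$ with $\alpha\in\mathbb R^m_+\setminus\{0\}$ and $\lambda\in\mathbb R^n_+$.*

(ii) **(Sufficiency for weak efficient solutions)** *If* (3)–(5) *hold for some $\mu$ with $\alpha\in\mathbb R^m_+\setminus\{0\}$ and $\lambda\in\mathbb R^n_+$, then $\overline u$ is a weak efficient solution of* (RT).

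(iii) **(Sufficiency for efficient solutions)** *If* (3)–(5) *hold for some $\mu$ with $\alpha\in\operatorname{int}\mathbb R^m_+$ and $\lambda\in\mathbb R^n_+$, then $\overline u$ is an efficient solution of* (RT).

**Proof** For $\tau\ge0$ and $w\in\mathbb R^r$, we have

$$\tau A+\sum_sw_sA_s\succeq0\iff w\in\tau V.\tag{7}$$

For $\tau>0$, this is the definition of $V$. For $\tau=0$, the left side gives $V+\mathbb R_+w\subset V$, so $w=0$ because $V$ is nonempty and bounded. The converse is trivial.

Call $\mu$ *admissible* if $\alpha\ge0$, $\lambda\ge0$ and (4) holds. By (7), the admissible $\mu$ are exactly those with $\alpha\ge0$, $\lambda\ge0$, $(\alpha_i^s)_s=\alpha_iv^i$ and $(\lambda_j^s)_s=\lambda_jw^j$ for some scenarios $v^i,w^j\in V$. The polynomial

$$L_\mu(u):=x^\top\mathcal M_1x+\mathcal M_2^\top x+\mathcal M_3+c_0^\top y^0+\sum_sc_s^\top Y_s\tag{8}$$

depends linearly on $\mu$. For admissible $\mu$, substitution gives

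$$L_\mu(u)=\sum_i\alpha_i\big(F_i(u,v^i)-\mathcal F_i(\overline u)\big)+\sum_j\lambda_jG_j(u,w^j).\tag{9}$$

(i) Let $\Lambda$ be the set of admissible $\mu$ with $\sum_i\alpha_i+\sum_j\lambda_j=1$. It is convex because (4) consists of LMIs, and compact because it is a continuous image of the product of a simplex and $V^{m+n}$. Thus $\mathcal P:=\{L_\mu\mid\mu\in\Lambda\}$ is compact and convex.

Condition (a) of Lemma 2.1 follows from (9) and $\overline u\in\mathcal C$. By (9) again, $\mathcal P$ contains all the functions $G_j(\cdot,v)$ and $F_i(\cdot,v)-\mathcal F_i(\overline u)$ with $v\in V$. At a point $u\notin\mathcal C$, one of the former is positive. At a point $u\in\mathcal C$, one of the latter is nonnegative by weak efficiency. So (b) holds as well.

The lemma gives $\mu\in\Lambda$ such that $L_\mu$ and its gradient vanish at $\overline u$. Expanding (8) about $\overline u$ therefore leaves only the second-order term:

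$$L_\mu(u)=(x-\overline x)^\top\mathcal M_1(x-\overline x)\quad\text{for all }u.\tag{10}$$

Here $\mathcal M_1\succeq0$, since all $Q_1^i,Q_2^j\succeq0$. Comparing coefficients in (8) and (10) yields (3) and

$$\mathcal M=\begin{pmatrix}I_q&-\overline x\end{pmatrix}^\top\mathcal M_1\begin{pmatrix}I_q&-\overline x\end{pmatrix}\succeq0,$$

which is (5). Condition (4) holds because $\mu\in\Lambda$. Finally, if $\alpha=0$, then $\sum_j\lambda_j=1$, so (6) and (9) give $L_\mu(\widehat u)<0$. This contradicts (10).

(ii) and (iii) The given $\mu$ is admissible. By (3), (5) and (8), we have $L_\mu(u)=(x^\top,1)\,\mathcal M\,(x^\top,1)^\top\ge0$ for all $u$. Hence (9) gives

$$\sum_i\alpha_i\big(\mathcal F_i(u)-\mathcal F_i(\overline u)\big)\ge L_\mu(u)\ge0\quad\text{for all }u\in\mathcal C.\tag{11}$$

If $\alpha\ne0$, the differences $\mathcal F_i(u)-\mathcal F_i(\overline u)$ cannot all be negative, which proves (ii). If every $\alpha_i>0$, they cannot all be nonpositive with one negative, which proves (iii). □

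**Remark 2.1** The proof is constructive. Given any $\overline u\in\mathcal C$, choose $\sigma>0$ with $2\sigma Q_1^i\preceq I_q$ and $2\sigma Q_2^j\preceq I_q$ for all $i,j$. Let $\mu$ maximize $J(L_\mu)$ over $\Lambda$, and let $\delta\le0$ be the maximum. If $\delta=0$, then $\mu$ satisfies (3)–(5), and $\alpha\ne0$ under (6). If $\delta<0$, then (2) shows that $\overline u-\sigma\nabla L_\mu(\overline u)$ is feasible and lowers every objective by at least $|\delta|$.

The next example illustrates the identity (10).

**Example 2.1** Let $q=p=r=n=1$, $m=2$, $V=[-1,1]$ and

$$F_1=x^2+y^0+Yv,\qquad F_2=(x-2)^2,\qquad G_1=v-x-y^0-Yv.$$

The point $\overline u=(1,-1,1)$ is feasible, with $\mathcal F_1(\overline u)=\mathcal F_2(\overline u)=1$. Take $\alpha=(\frac25,\frac15)$, $\lambda_1=\frac25$ and all scenarios equal to $1$. Then (9) becomes $L_\mu(u)=\frac35(x-1)^2$. So (3)–(5) hold, and $\overline u$ is efficient.

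**Second-Order Cone Optimality Conditions.** For separable data and ellipsoidal uncertainty, the identity (10) also gives [5, Corollary 2.1], with no case distinction.

**Corollary 2.1** (Second-order cone optimality) *Let all $Q_1^i,Q_2^j$ be diagonal, and let $V=\{v\mid\|Dv\|\le1\}$ with $D$ invertible. Put $a_k:=(\mathcal M_1)_{kk}$ and $b_k:=(\mathcal M_2)_k$. Then Theorem 2.1 remains valid when* (4) *is replaced by*

$$\|D(\alpha_i^1,\dots,\alpha_i^r)^\top\|\le\alpha_i\quad\text{for all }i,\qquad\|D(\lambda_j^1,\dots,\lambda_j^r)^\top\|\le\lambda_j\quad\text{for all }j,\tag{12}$$

*and* (5) *is replaced by the existence of $t_1,\dots,t_q\ge0$ such that*

$$\sum_{k=1}^qt_k\le\mathcal M_3,\qquad\|(t_k-a_k,\,b_k)\|\le t_k+a_k,\quad k=1,\dots,q.\tag{13}$$

**Proof** The set $V$ is the spectrahedron defined by $A(v)=\begin{pmatrix}I_r&Dv\\(Dv)^\top&1\end{pmatrix}$, and (12) is equivalent to (4) by (7). As $a_k,t_k\ge0$, the norm inequality in (13) means $b_k^2\le4a_kt_k$.

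In (i), the identity (10) gives $b_k=-2a_k\overline x_k$ and $\mathcal M_3=\sum_ka_k\overline x_k^2$, so $t_k:=a_k\overline x_k^2$ satisfies (13). In (ii) and (iii), conditions (3) and (13) give $L_\mu(u)\ge\sum_k(a_kx_k^2+b_kx_k+t_k)\ge0$, and (11) follows as before. □

## 3 Pareto Solutions from Semidefinite Programming Relaxations

This section uses Lemma 2.1 a second time, to prove the relaxation theorem [5, Theorem 3.1].

**Semidefinite Programming Relaxations.** For $\alpha\in\mathbb R^m_+\setminus\{0\}$, consider the scalarized problem

$$\min_{u\in\mathcal C}\ \sum_i\alpha_i\mathcal F_i(u).\tag{$\mathrm P_\alpha$}$$

Let $(k,h)$ run over the pairs $(1,i)$ and $(2,j)$. Introduce symmetric matrix variables $Z$ and $W=(W_k^h)_{k,h}$, and put

$$R_k^h:=\beta_k^h+(\xi_k^h)^\top x+(\theta_k^h)^\top y^0+\operatorname{Tr}(ZQ_k^h)+\operatorname{Tr}(W_k^hA).$$

The relaxation of $(\mathrm P_\alpha)$ proposed in [5] is

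$$\begin{aligned}
\min_{u,Z,W}\quad&\sum_i\alpha_iR_1^i\\
\text{s.t.}\quad&\begin{pmatrix}1&x^\top\\x&Z\end{pmatrix}\succeq0,\qquad R_2^j\le0\quad\text{for all }j,\\
&W_k^h\succeq0,\qquad\beta_{k,l}^h+(\theta_k^h)^\top Y_l+(\xi_{k,l}^h)^\top x+\operatorname{Tr}(W_k^hA_l)=0\quad\text{for all }(k,h),\,l.
\end{aligned}\tag{$\mathrm P^*_\alpha$}$$

In [5], parts (ii) and (iii) below also assume that $(\mathrm P_\alpha)$ has a solution. The proof shows that this is automatic.

**Theorem 3.1** (Solutions via SDP relaxations) *Assume that $A(\widehat v)\succ0$ for some $\widehat v\in\mathbb R^r$.*

(i) *If* (6) *holds and $\overline u$ is a weak efficient solution of* (RT)*, then there are $\alpha\in\mathbb R^m_+\setminus\{0\}$ and $\overline W$ such that $(\overline u,\overline x\,\overline x^\top,\overline W)$ solves $(\mathrm P^*_\alpha)$.*

(ii) **(Weak efficient solutions)** *If $\alpha\in\mathbb R^m_+\setminus\{0\}$ and $(\overline u,\overline Z,\overline W)$ solves $(\mathrm P^*_\alpha)$, then $\overline u$ is a weak efficient solution of* (RT).

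(iii) **(Efficient solutions)** *If $\alpha\in\operatorname{int}\mathbb R^m_+$ and $(\overline u,\overline Z,\overline W)$ solves $(\mathrm P^*_\alpha)$, then $\overline u$ is an efficient solution of* (RT).

**Proof** Let $\ell$ be an affine function on $\mathbb R^r$, and let $\gamma=\ell(\overline v)$ be its maximum over $V$, where $\overline v\in V$. We claim that some $S\succeq0$ satisfies

$$\ell(v)+\operatorname{Tr}(SA(v))=\gamma\quad\text{for all }v\in\mathbb R^r.\tag{14}$$

Apply Lemma 2.1 at $\overline v$ to the compact convex set of affine functions

$$v\mapsto\tau(\gamma-\ell(v))-\operatorname{Tr}(BA(v)),\qquad\tau\ge0,\quad B\succeq0,\quad\tau+\operatorname{Tr}B=1.$$

Condition (a) holds since $A(\overline v)\succeq0$. For (b), take $(\tau,B)=(1,0)$ if $v\in V$. Otherwise take $(\tau,B)=(0,ee^\top)$, where $e$ is a unit vector with $e^\top A(v)e<0$. The function provided by the lemma is affine, so it vanishes identically. Its parameter $\tau$ is positive, since otherwise its value at $\widehat v$ would be negative. Thus $S:=B/\tau$ satisfies (14).

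The equality constraints of $(\mathrm P^*_\alpha)$ say exactly that

$$F_i(u,v)+\operatorname{Tr}(W_1^iA(v))\quad\text{and}\quad G_j(u,v)+\operatorname{Tr}(W_2^jA(v))$$

do not depend on $v$. The constant values are then $R_k^h-\operatorname{Tr}((Z-xx^\top)Q_k^h)$, with $(k,h)=(1,i)$ and $(2,j)$ respectively. The first constraint means $Z\succeq xx^\top$.

Consequently, every feasible $(u,Z,W)$ satisfies $u\in\mathcal C$ and $\mathcal F_i(u)\le R_1^i$ for all $i$. Conversely, let $u\in\mathcal C$. Applying (14) to each $F_i(u,\cdot)$ and $G_j(u,\cdot)$ gives a feasible point $(u,xx^\top,W)$ with $R_1^i=\mathcal F_i(u)$ for all $i$. Therefore every solution of $(\mathrm P_\alpha)$ extends to a solution of $(\mathrm P^*_\alpha)$ with $Z=xx^\top$, and the $u$-part of every solution of $(\mathrm P^*_\alpha)$ solves $(\mathrm P_\alpha)$.

In (i), Theorem 2.1(i) and (11) show that $\overline u$ solves $(\mathrm P_\alpha)$ for some $\alpha\in\mathbb R^m_+\setminus\{0\}$, so it extends as required. In (ii) and (iii), $\overline u$ solves $(\mathrm P_\alpha)$, and we conclude as we did after (11). □

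## 4 Conclusions and Perspectives

We proved the LMI optimality theorem of [5] for (RT) under its original hypotheses. One elementary lemma produces the weights and the scenarios together. It also identifies the Lagrangian, so the main LMI comes with a factorization. For a strictly feasible spectrahedron, the same lemma gives the SDP relaxation theorem.

Lemma 2.1 uses the degree of its polynomials only through the uniform bound (1), and it does not require them to be convex. It would be of interest to see how far the argument shortens the proofs for the convex polynomial models of [8].

## References

1. Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM, Philadelphia (2001)
2. Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. Math. Program. **99**(2), 351–376 (2004)
3. Chuong, T.D., Jeyakumar, V.: Adjustable robust multi-objective linear optimization: Pareto optimal solutions via conic programming. Ann. Oper. Res. (2022). https://doi.org/10.1007/s10479-022-05104-5
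4. Chuong, T.D., Mak-Hau, V.H., Yearwood, J., Dazeley, R., Nguyen, M.-T., Cao, T.: Robust Pareto solutions for convex quadratic multiobjective optimization problems under data uncertainty. Ann. Oper. Res. **319**, 1533–1564 (2022)
5. Chuong, T.D., Yu, X., Liu, C., Eberhard, A., Li, C.: Solving two-stage quadratic multiobjective problems via optimality and relaxations. J. Optim. Theory Appl. **203**, 676–713 (2024)
6. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)
7. Helton, J.W., Nie, J.: Semidefinite representation of convex sets. Math. Program. **122**, 21–64 (2010)
8. Jiang, Y., Hong, Z., Yang, C.: Optimality and exact moment-SDP formulations for robust two-stage convex polynomial multiobjective optimization. arXiv:2610.39383 (2026)
9. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on his 60th Birthday, pp. 187–204. Interscience, New York (1948)
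10. Kumar, S., Dagar, P.: Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization. arXiv:2612.08675 (2026)
11. Pironneau, O., Polak, E.: On the rate of convergence of certain methods of centers. Math. Program. **2**, 230–257 (1972)
12. Polak, E.: Optimization: Algorithms and Consistent Approximations. Springer, New York (1997)
13. Pshenichnyi, B.N., Danilin, Yu.M.: Numerical Methods in Extremal Problems. Mir, Moscow (1978)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
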